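# Sharp First- and Second-Order ε-Optimality without Constraint Qualification or Duality Gap for Lipschitz Multiobjective Fractional Programs in ℝⁿ

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\bar x$ be an ε-Pareto solution of a locally Lipschitz multiobjective fractional program in $\mathbb R^n$. Gupta, Shiraishi and Yokoyama derived first-order KKT conditions near $\bar x$ with an error that contains a duality gap. We remove the gap, add approximate complementarity and a second-order condition stated through subjets at nearby points, and determine the attainable errors exactly. Prescribe an open neighbourhood $\Omega$ of $\bar x$, a convex tolerance set for the gradient and a tolerance for the curvature. One explicit inequality is then necessary and sufficient for these conditions to hold, for every such program, at a nearly feasible point of $\Omega$. No constraint qualification is used. In every infinite-dimensional Banach space, even the first-order gap-free statement fails for a problem with one scalar constraint.

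*Key words and phrases.* Fractional programming; ε-Pareto solutions; penalty functions; second-order conditions; approximate KKT conditions.

## 1. Introduction

Numerical methods usually return approximate solutions, and constraint qualifications are hard to verify at points that are not known in advance. It is therefore useful to know which multiplier rules follow from approximate optimality alone, and with what error.

Early qualification-free rules for ε-Pareto solutions are due to Liu [17]. For locally Lipschitz fractional programs, Gupta, Shiraishi and Yokoyama [10, Theorem 4.1] give a first-order rule at a nearly feasible point within distance 1 of the ε-Pareto solution $\bar x$. The error produced by their proof is $\gamma+\sum_i\varepsilon_i g_i(\bar x)$. Here the $g_i$ are the denominators, and $\gamma$ is a duality gap that need not tend to zero with $\varepsilon$.

For exact solutions, qualification-free sequential conditions were obtained by Andreani, Martínez and Svaiter [2], by Giorgi, Jiménez and Novo [8] and, for Lipschitz vector problems, by Tuyen, Yao and Wen [20]. See also [14] for approximate Pareto solutions, and [4, 15] for Banach spaces under additional semicontinuity hypotheses. Second-order sequential conditions for smooth scalar problems appear in [1, 11, 16] and go back to Auslender [3]. The fuzzy calculus of subjets is developed by Ioffe and Penot [13].

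In this paper we show that the natural unit of error is the weighted mean $\tau=\sum_i\lambda_i\varepsilon_i g_i(\bar x)$, where the $\lambda_i$ are the normalized objective multipliers. Theorem 4.1 decides, for locally Lipschitz programs in $\mathbb R^n$, exactly which locations and which first- and second-order errors can be guaranteed together. For example, a nearly feasible point at distance less than $R$ from $\bar x$, with gradient error less than $a\tau$ and curvature error less than $b\tau$, can always be found if and only if
$$
\int_0^R\min(a,bs)\,ds>1. \tag{1.1}
$$
For nonsmooth data, curvature is measured by subjets at points converging to the KKT point. The same multipliers satisfy sign and approximate complementarity conditions, and at most $n+1$ of them are nonzero. Theorem 5.1 shows that finite dimension is necessary for removing the gap. To our knowledge, the exact criterion and this dichotomy are new.

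Section 2 fixes the terminology. Section 3 treats the vector problem by a penalty function. Section 4 proves the criterion for fractional programs, and Section 5 deals with infinite-dimensional spaces.

## 2. Preliminaries

Consider the problem
$$
\text{(P)}\qquad \text{Minimize } (F_1(x),\dots,F_p(x))\quad\text{subject to } x\in S,
$$
where
$$
S=\{x\in C: h_j(x)\le0\ (1\le j\le m),\ q_r(x)=0\ (1\le r\le k)\}.
$$
All functions are locally Lipschitz on $\mathbb R^n$, and $C$ is closed. We list the functions $h_j,q_r,-q_r$ as $F_{p+1},\dots,F_N$. We write $F_0$ for the indicator function of $C$, equal to $0$ on $C$ and $+\infty$ elsewhere. The closed Euclidean unit ball is $B$, the distance to a set $E$ is $d_E$, and $s_+=\max(s,0)$. All components of $\varepsilon\in\mathbb R^p$ are positive.

**Definition 2.1.** A point $\bar x\in S$ is a *weak ε-Pareto solution* of (P) if no $x\in S$ satisfies $F_i(x)<F_i(\bar x)-\varepsilon_i$ for all $1\le i\le p$.

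Every ε-Pareto solution in the sense of [10] has this property. For $p=1$ the two notions agree.

**Definition 2.2.** If $F(x)$ is finite, the *subjet* $JF(x)$ consists of the pairs $(\xi,X)$, with $X$ a symmetric matrix, such that
$$
F(x+d)\ge F(x)+\langle\xi,d\rangle+\tfrac12\langle Xd,d\rangle+o(\|d\|^2).
$$

We write $\partial_L$ for the limiting subdifferential, $N_C=\partial_LF_0$ for the limiting normal cone, and $\partial$ for Clarke's subdifferential. Recall that $\partial_LF\subset\partial F$ for locally Lipschitz $F$, and that $N_C(x)\subset\bigcup_{\eta>0}\eta\,\partial d_C(x)$ for $x\in C$.

Fix a compact convex set $A\subset\mathbb R^n$ with $0\in\operatorname{int}A$, and a number $b>0$.

**Definition 2.3.** Let $x\in C$ and $\lambda\in\mathbb R^N_+$ with $\sum_{i=1}^p\lambda_i=1$. Put
$$
\tau=\sum_{i=1}^p\lambda_i\varepsilon_i,\qquad \Lambda=\{l:\lambda_l>0\}.
$$
We call $(x,\lambda)$ a *second-order ε-KKT pair with tolerances $(A,b)$* if there are $\xi_l\in\partial_LF_l(x)$, $l\in\Lambda\cup\{0\}$, with the following properties.

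**(K1)** $\ \xi_0+\sum_{l\in\Lambda}\lambda_l\xi_l\in\tau\operatorname{int}A$.

**(K2)** There are $b'<b$ and sequences
$$
x_l^\nu\to x,\qquad(\xi_l^\nu,X_l^\nu)\in JF_l(x_l^\nu),\qquad\xi_l^\nu\to\xi_l\qquad(l\in\Lambda\cup\{0\})
$$
and $\lambda_l^\nu\to\lambda_l$ $(l\in\Lambda)$ such that
$$
\Big\langle\Big(X_0^\nu+\sum_{l\in\Lambda}\lambda_l^\nu X_l^\nu\Big)d,d\Big\rangle\ge-b'\tau\|d\|^2\quad\text{for all }\nu\text{ and all }d\in T.
$$
Here $T$ is the subspace of those $d$ for which $\langle\xi_l,d\rangle=0$ for $l\in\Lambda$, $l>p$, and the numbers $\langle\xi_i,d\rangle/\varepsilon_i$, $i\in\Lambda$, $i\le p$, are all equal.

The criterion uses the Huber-type function
$$
H(x)=\max_{\xi\in A}\Big\{\langle\xi,x\rangle-\frac{\|\xi\|^2}{2b}\Big\}=\frac b2\|x\|^2-\frac1{2b}d_A(bx)^2.
$$
The maximum is attained only at the projection $\Pi(bx)$ of $bx$ onto $A$, so $\nabla H(x)=\Pi(bx)$. Thus $H$ is nonnegative, convex, Lipschitz and coercive, and $\frac b2\|\cdot\|^2-H$ is convex. For an open set $\Omega$, define
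$$
\Theta(x)=\sup_{w\in\mathbb R^n}\Big\{\inf_{y\notin\Omega}H(w-y)-H(w-x)\Big\}, \tag{2.1}
$$
with $\inf\emptyset=+\infty$.

If $A=aB$, then $H(x)=\int_0^{\|x\|}\min(a,bs)\,ds$. If also $\Omega$ is the open ball of radius $R$ about $\bar x$, the supremum defining $\Theta(\bar x)$ is attained at $w=\bar x$ and equals the integral in (1.1).

A function is *semiconcave* if it becomes concave after a multiple of $\|\cdot\|^2$ is subtracted. We use two facts about such functions [6, Theorem A.2 and Lemma A.3].

- *Alexandrov's theorem.* A semiconcave function has a second-order expansion at almost every point.
- *Jensen's lemma.* Let a semiconcave $\Phi$ have a strict local minimum at $x$, and let $\eta>0$. The points of $x+\eta B$ at which $\Phi-\langle\xi,\cdot\rangle$ has a local minimum for some $\xi\in\eta B$ form a set of positive measure.

## 3. Necessary Conditions for ε-Pareto Solutions

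We begin with a chain rule of the type studied in [13]. Its proof follows the regularization method of [6]. We include it because we need the first-order terms to converge at a single point.

**Lemma 3.1.** *Let $G=(G_l)_{l\in\Lambda}$ be a finite family of locally Lipschitz functions, and put $G_0=F_0$. Let $\Psi$ and $\psi$ be $C^2$. Suppose that $\hat x$ is a local minimizer of $\Psi\circ G+\psi$ on $C$, and that all components of $\mu=\nabla\Psi(G(\hat x))$ are positive.*

*Then there are $x_l^\nu\to\hat x$ and $(\zeta_l^\nu,Y_l^\nu)\in JG_l(x_l^\nu)$ with $\zeta_l^\nu\to\zeta_l\in\partial_LG_l(\hat x)$ for $l\in\Lambda\cup\{0\}$, and $\mu^\nu\to\mu$, such that*
$$
\zeta_0+\sum_{l\in\Lambda}\mu_l\zeta_l+\nabla\psi(\hat x)=0,
$$
$$
Y_0^\nu+\sum_{l\in\Lambda}\mu_l^\nu Y_l^\nu+\sum_{l,l'\in\Lambda}\partial^2_{ll'}\Psi(G(\hat x))\,\zeta_l\zeta_{l'}^{\top}+\nabla^2\psi(\hat x)\succeq-o(1)I.
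$$

*Proof.* After changing the $G_l$, $l\in\Lambda$, away from $\hat x$, we may assume that they are globally $L$-Lipschitz. For $\sigma>0$, put
$$
G_l^\sigma(x)=\min_y\Big\{G_l(y)+\frac{\|x-y\|^2}{2\sigma}\Big\}.
$$
These functions are semiconcave, and $G_0^\sigma=d_C^2/(2\sigma)$. For $l\in\Lambda$ they are $L$-Lipschitz and converge uniformly to $G_l$ as $\sigma\to0$.

Suppose that $G_l^\sigma$ has a second-order expansion $(\zeta,Y)$ at $x$, and let $y$ attain the minimum. Then $y=x-\sigma\zeta$, and
$$
G_l(y+d)-G_l(y)\ge G_l^\sigma(x+d)-G_l^\sigma(x)\quad\text{for all }d.
$$
Hence
$$
(\zeta,Y)\in JG_l(x-\sigma\zeta). \tag{3.1}
$$

On a small closed ball $B_0$ about $\hat x$, consider
$$
\Phi_\sigma=\Psi\circ G^\sigma+G_0^\sigma+\psi+\|\cdot-\hat x\|^4.
$$
For small $\sigma$ the vector $\nabla\Psi(G^\sigma(x))$ is positive on $B_0$. The symmetric second difference of $\Psi\circ G^\sigma$ is at most
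$$
\big\langle\nabla\Psi(G^\sigma(x)),\,G^\sigma(x+d)+G^\sigma(x-d)-2G^\sigma(x)\big\rangle+O(\|d\|^2),
$$
so $\Phi_\sigma$ is semiconcave on $B_0$.

Let $x_\sigma$ minimize $\Phi_\sigma$ on $B_0$. Since $\Phi_\sigma(x_\sigma)\le\Phi_\sigma(\hat x)$, every cluster point of $x_\sigma$ as $\sigma\to0$ lies in $C$. The quartic term then forces $x_\sigma\to\hat x$.

Apply Jensen's lemma to $\Phi_\sigma+\sigma\|\cdot-x_\sigma\|^2$ with $\eta=\sigma$. By Alexandrov's theorem we obtain $y_\sigma\in x_\sigma+\sigma B$ at which every $G_l^\sigma$ has an expansion $(\zeta_l^\sigma,Y_l^\sigma)$, and at which
$$
\|\nabla\Phi_\sigma(y_\sigma)\|\le\sigma+2\sigma^2,\qquad\nabla^2\Phi_\sigma(y_\sigma)\succeq-2\sigma I. \tag{3.2}
$$
The $\zeta_l^\sigma$, $l\in\Lambda$, are bounded by $L$. By (3.2), $\zeta_0^\sigma$ is bounded too. Choose a sequence $\sigma\to0$ along which all these vectors converge. Then $y_\sigma-\sigma\zeta_l^\sigma\to\hat x$, and the limits are limiting subgradients by (3.1). Expanding (3.2) by the chain rule, with $\mu^\sigma=\nabla\Psi(G^\sigma(y_\sigma))$, gives both assertions. □

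The next theorem supplies the sufficiency part of the main result. Adding a coercive smooth function to localize an approximate minimizer is a classical device [12]. The use of generic constraint levels comes from Spingarn and Rockafellar [19] and from Clarke's treatment of calmness [5].

**Theorem 3.1.** *Let $\bar x$ be a weak ε-Pareto solution of (P), and let $\Omega$ be an open neighbourhood of $\bar x$ with $\Theta(\bar x)>1$. For every $\delta>0$ there is a second-order ε-KKT pair $(x_\tau,\lambda)$ with tolerances $(A,b)$ such that $x_\tau\in\Omega\cap C$ and:*

**(K3)** *$d_S(x_\tau)<\delta$, and $F_l(x_\tau)\le\delta$ for $l>p$;*

**(K4)** *$F_l(x_\tau)>0$ whenever $l>p$ and $\lambda_l>0$, and $\sum_{l>p}\lambda_lF_l(x_\tau)\le\delta$;*

**(K5)** *at most $n+1$ components of $\lambda$ are positive.*

*Proof.* **Step 1: a localizing function.** Choose $w$ with
$$
\inf_{y\notin\Omega}H(w-y)-H(w-\bar x)>1.
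$$
Let $\tilde H$ be the convolution of $H$ with a nonnegative mollifier, let $0<\theta<1$, and put
$$
\omega(x)=\theta\big(\tilde H(w-x)-\tilde H(w-\bar x)\big).
$$
Since $H$ is Lipschitz, $\tilde H$ can be made uniformly close to $H$. Taking $\theta$ close to 1, we get a smooth coercive function with
$$
\omega(\bar x)=0,\qquad\{\omega\le1\}\subset\Omega,\qquad-\nabla\omega\in\theta A\subset\operatorname{int}A,\qquad\nabla^2\omega\preceq\theta bI. \tag{3.3}
$$

**Step 2: a relaxed problem.** Put $G_i=(F_i-F_i(\bar x))/\varepsilon_i$ for $1\le i\le p$, and $G_l=F_l$ for $l>p$. By hypothesis,
$$
\max_{1\le i\le p}G_i\ge-1\quad\text{on }S. \tag{3.4}
$$
For $z\in\mathbb R$, let $E_l(x,z)=G_l(x)-z$ if $l\le p$, and $E_l(x,z)=G_l(x)$ otherwise.

Let $Z$ be the set of $u\in\mathbb R^N$ for which some $(x,z)$ satisfies at least $n+2$ of the equations $E_l(x,z)=u_l$. A locally Lipschitz image of $\mathbb R^{n+1}$ in $\mathbb R^{n+2}$ is null. Hence $Z$ is a σ-compact null set. By Fubini's theorem, there is $\beta\in(1,2)^N$ with $t\beta\notin Z$ for almost every $t>0$. Define
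$$
V(t)=\min\{z+\omega(x):x\in C,\ \omega(x)\le2,\ E_l(x,z)\le t\beta_l\ (1\le l\le N)\}.
$$
The point $(\bar x,0)$ is feasible, and $x$ ranges over a compact set. So the minimum is attained, $V\le0$, and $V$ is nonincreasing and bounded on $(0,1)$.

As $t\downarrow0$, every cluster point $x$ of the first components of minimizers lies in $S$ and satisfies $\max_{i\le p}G_i(x)+\omega(x)\le0$. By (3.4), $\omega(x)\le1$. Thus, for small $t$, the first component of every minimizer lies in the open set
$$
\Omega'=\Omega\cap\{\omega<2\}\cap\{d_S<\delta\}.
$$

The function $|V'|$ is integrable near 0, whereas $1/t$ is not. We can therefore fix such a small $t$ for which $t\beta\notin Z$, the derivative $V'(t)$ exists, and, with $K=|V'(t)|+1$,
$$
3t\le\delta,\qquad9(n+1)Kt\max_i\varepsilon_i\le\delta. \tag{3.5}
$$
Put $u=t\beta$. Let $(x^*,z^*)$ be a minimizer and let $\Lambda^*=\{l:E_l(x^*,z^*)=u_l\}$. Then $|\Lambda^*|\le n+1$. Since $z^*$ cannot be decreased, $\Lambda^*$ contains an index $i\le p$.

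Set $e(x,z)=\max_{l\in\Lambda^*}(E_l(x,z)-u_l)_+$. On a sufficiently small closed ball $U$ about $(x^*,z^*)$ we have $x\in\Omega'$, $E_l<3t$ for all $l$, and $E_l<u_l$ for $l\notin\Lambda^*$. Since $\beta_l>1$ and $K>|V'(t)|$, shrinking $U$ also gives
$$
z+\omega(x)\ge V\big(t+e(x,z)\big)\ge V(t)-Ke(x,z)\quad\text{on }U\cap(C\times\mathbb R). \tag{3.6}
$$

**Step 3: penalization.** Let $(x_\rho,z_\rho)$ minimize
$$
P_\rho(x,z)=z+\omega(x)+\|x-x^*\|^4+\frac\rho3\sum_{l\in\Lambda^*}(E_l(x,z)-u_l)_+^3
$$
on $U\cap(C\times\mathbb R)$, and put $e_\rho=e(x_\rho,z_\rho)$. The minimum is at most $V(t)$, so (3.6) yields
$$
\|x_\rho-x^*\|^4+\frac\rho3e_\rho^3\le Ke_\rho.
$$
Hence $\rho e_\rho^2\le3K$, and $x_\rho\to x^*$ as $\rho\to\infty$. For $i\in\Lambda^*$ with $i\le p$,
$$
G_i(x_\rho)-u_i-e_\rho\le z_\rho\le V(t)-\omega(x_\rho),
$$
so $z_\rho\to z^*$.

Fix $\rho$ so large that $(\hat x,\hat z)=(x_\rho,z_\rho)$ is interior to $U$ and that $\psi_0=\omega+\|\cdot-x^*\|^4$ satisfies
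$$
-\nabla\psi_0(\hat x)\in\operatorname{int}A,\qquad\nabla^2\psi_0(\hat x)\prec bI. \tag{3.7}
$$
This is possible by (3.3). Put
$$
\mu_l=\rho\,(E_l(\hat x,\hat z)-u_l)_+^2,\qquad\Lambda=\{l:\mu_l>0\}\subset\Lambda^*.
$$
Then $\mu_l\le3K$. Differentiating $P_\rho$ in $z$ gives $\sum_{i\le p}\mu_i=1$.

**Step 4: the multipliers.** Choose $i_0\in\Lambda$ with $i_0\le p$. Let $\mathbf 1\in\mathbb R^\Lambda$ have entries 1 for $l\le p$ and 0 for $l>p$. For $y\in\mathbb R^\Lambda$, define
$$
z(y)=\hat z+y_{i_0}-G_{i_0}(\hat x),\qquad\Psi(y)=z(y)+\frac\rho3\sum_{l\in\Lambda}\big(y_l-\mathbf 1_lz(y)-u_l\big)^3.
$$
With $G=(G_l)_{l\in\Lambda}$, we have $\nabla\Psi(G(\hat x))=(\mu_l)_{l\in\Lambda}$. Also $\Psi(y+s\mathbf 1)=\Psi(y)+s$, so $\nabla^2\Psi\,\mathbf 1=0$.

Substitute $z=z(G(x))$ in $P_\rho$. By the Lipschitz property, the terms with $l\in\Lambda^*\setminus\Lambda$ are $O(\|x-\hat x\|^3)$. Thus, for some $L$, the point $\hat x$ is a local minimizer on $C$ of $\Psi\circ G+\psi$, where $\psi=\psi_0+L\|\cdot-\hat x\|^3$.

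Lemma 3.1 and (3.7) give $\zeta_0+\sum_{l\in\Lambda}\mu_l\zeta_l\in\operatorname{int}A$. They also give $b'<b$ such that, for all large $\nu$,
$$
\Big\langle\Big(Y_0^\nu+\sum_{l\in\Lambda}\mu_l^\nu Y_l^\nu\Big)d,d\Big\rangle\ge-b'\|d\|^2\quad\text{whenever }(\langle\zeta_l,d\rangle)_{l\in\Lambda}\in\mathbb R\mathbf 1.
$$

Finally, set $x_\tau=\hat x$ and
$$
\tau=\Big(\sum_{i\le p}\frac{\mu_i}{\varepsilon_i}\Big)^{-1},\qquad\lambda_i=\frac{\tau\mu_i}{\varepsilon_i}\ \ (i\le p),\qquad\lambda_l=\tau\mu_l\ \ (l>p).
$$
Then $\sum_{i\le p}\lambda_i=1$ and $\sum_{i\le p}\lambda_i\varepsilon_i=\tau$. Rescale $\mu^\nu$ by the same factors. Multiply the subjets of $G_i$ by $\varepsilon_i$ for $1\le i\le p$, and those of $G_0$ by $\tau$. This gives (K1) and (K2).

Condition (K5) follows from $\Lambda\subset\Lambda^*$. For $l>p$ we have $F_l(\hat x)<3t$, and $F_l(\hat x)>u_l>0$ if $l\in\Lambda$. Together with $\hat x\in\Omega'$, $\mu_l\le3K$ and (3.5), this proves (K3) and (K4). □

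## 4. ε-Optimality Conditions

We now turn to
$$
\text{(FP)}\qquad\text{Minimize }\Big(\frac{f_1(x)}{g_1(x)},\dots,\frac{f_p(x)}{g_p(x)}\Big)\quad\text{subject to }x\in S,
$$
where $f_i,g_i$ are locally Lipschitz on $\mathbb R^n$ and $g_i>0$ on $S$. The global bounds on $f_i$ and $g_i$ assumed in [10] are not needed. Weak ε-Pareto solutions are defined as before, using the ratios. For $\bar x\in S$, put
$$
\bar v_i=\frac{f_i(\bar x)}{g_i(\bar x)}-\varepsilon_i,\qquad\bar\varepsilon_i=\varepsilon_ig_i(\bar x).
$$
Let $(\mathrm{MP})_{\bar v}$ be problem (P) with $F_i=f_i-\bar v_ig_i$. The following is the weak form of [10, Lemma 4.1].

**Lemma 4.1.** *The point $\bar x$ is a weak ε-Pareto solution of (FP) if and only if it is a weak $\bar\varepsilon$-Pareto solution of $(\mathrm{MP})_{\bar v}$.*

*Proof.* We have $F_i(\bar x)-\bar\varepsilon_i=0$. For $x\in S$, the inequality $F_i(x)<0$ is equivalent to $f_i(x)/g_i(x)<\bar v_i$. □

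The next lemma shows that $\Theta$ is itself a worst possible objective.

**Lemma 4.2.** *Suppose that $\Theta$ is finite at some point. Then $\Theta$ is nonnegative and Lipschitz. No $y\in\Omega$ admits $(\xi,X)\in J\Theta(y)$ with $\xi\in\operatorname{int}A$ and $X\succ-bI$.*

*Proof.* Taking $w=x$ in (2.1) shows that $\Theta\ge0$. For $x\notin\Omega$ every term of the supremum is nonpositive, so $\Theta(x)=0$. Since $\nabla H\in A$,
$$
\Theta(x')\le\Theta(x)+\max_{\zeta\in A}\langle\zeta,x'-x\rangle. \tag{4.1}
$$
Thus $\Theta$ is finite and Lipschitz. Moreover, $\Theta+\frac b2\|\cdot\|^2$ is convex, being a supremum of convex functions.

Suppose that $y,\xi,X$ as in the statement exist. Put
$$
w=y+\xi/b,\qquad Q=w-A/b,\qquad\Gamma(x)=\Theta(x)+H(w-x).
$$
Then $y\in\operatorname{int}Q$. The convex function $\Theta+\frac b2\|w-\cdot\|^2$ has $(0,X+bI)$ in its subjet at $y$. So $y$ is its unique global minimizer. This function equals $\Gamma$ on $Q$, whence
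$$
\Gamma>\Gamma(y)\quad\text{on }Q\setminus\{y\}.
$$

For $x\notin Q$, let $\zeta=\Pi(b(w-x))$ and $x'=w-\zeta/b$. Then $x'$ lies in the boundary $\operatorname{bd}Q$, and $x'-x$ is normal to $A$ at $\zeta$. Therefore
$$
H(w-x)=H(w-x')+\langle\zeta,x'-x\rangle=H(w-x')+\max_{\zeta'\in A}\langle\zeta',x'-x\rangle.
$$
By (4.1), $\Gamma(x)\ge\Gamma(x')$.

The compact set $\operatorname{bd}Q\cup(Q\setminus\Omega)$ does not contain $y$. Hence $\inf_{x\notin\Omega}\Gamma(x)>\Gamma(y)$. As $\Theta=0$ off $\Omega$, this reads
$$
\inf_{x\notin\Omega}H(w-x)-H(w-y)>\Theta(y),
$$
contrary to (2.1). □

We can now state the main result.

**Theorem 4.1.** *Let $\Omega\subset\mathbb R^n$ be open and $\bar x\in\Omega$. Let $A$ be compact and convex with $0\in\operatorname{int}A$, and let $b>0$. The following are equivalent.*

(a) *$\Theta(\bar x)>1$.*

(b) *For every problem (FP) and every $\varepsilon>0$ such that $\bar x$ is a weak ε-Pareto solution, and for every $\delta>0$, the problem $(\mathrm{MP})_{\bar v}$ has a second-order $\bar\varepsilon$-KKT pair $(x_\tau,\lambda)$ with tolerances $(A,b)$ that satisfies $x_\tau\in\Omega\cap C$ and (K3)–(K5). Here*
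$$
\tau=\sum_{i=1}^p\lambda_i\varepsilon_ig_i(\bar x).
$$

*If (a) fails, then for each scalar $\varepsilon>0$ there is an unconstrained problem with $p=1$, $g_1=1$ and $f_1$ nonnegative and Lipschitz, for which $\bar x$ is an ε-Pareto solution and no point of $\Omega$ satisfies (K1) and (K2).*

*Proof.* Lemma 4.1 and Theorem 3.1 show that (a) implies (b).

Suppose that $\Theta(\bar x)\le1$. Take $f_1=\varepsilon\Theta$, $g_1=1$ and $S=C=\mathbb R^n$. Since $f_1\ge0\ge f_1(\bar x)-\varepsilon$, the point $\bar x$ is an ε-Pareto solution.

Assume that (K1) and (K2) hold at a point of $\Omega$. Then $\lambda_1=1$, $\tau=\varepsilon$, $T=\mathbb R^n$, $\xi_0=0$ and $X_0^\nu\preceq0$. For large $\nu$ it follows that
$$
x_1^\nu\in\Omega,\qquad\xi_1^\nu/\varepsilon\in\operatorname{int}A,\qquad X_1^\nu/\varepsilon\succeq-(b'/\lambda_1^\nu)I\succ-bI.
$$
This contradicts Lemma 4.2. □

In the notation of [10], the first-order part reads as follows.

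**Corollary 4.1.** *Let $\bar x$ be a weak ε-Pareto solution of (FP), let $R,\delta>0$, and let $a>1/R$. There are $x_\tau\in C$ with $\|x_\tau-\bar x\|<R$, and $\lambda\in\mathbb R^p_+$ with $\sum_i\lambda_i=1$, $\mu\in\mathbb R^m_+$, $s\in\mathbb R^k$, $\eta>0$, such that*
$$
\begin{aligned}
0\in{}&\sum_i\lambda_i\partial(f_i-\bar v_ig_i)(x_\tau)+\sum_j\mu_j\partial h_j(x_\tau)+\sum_rs_r\partial q_r(x_\tau)\\
&+\eta\,\partial d_C(x_\tau)+a\Big(\sum_i\lambda_i\varepsilon_ig_i(\bar x)\Big)B,
\end{aligned}
$$
$$
h_j(x_\tau)\le\delta,\qquad|q_r(x_\tau)|\le\delta,\qquad\sum_j|\mu_jh_j(x_\tau)|+\sum_r|s_rq_r(x_\tau)|\le\delta.
$$
*The assertion is false for every $a<1/R$.*

*Proof.* For large $b$, (1.1) holds and Theorem 4.1 applies. By (K4), at most one of $q_r,-q_r$ has a positive multiplier. Let $s_r$ be the difference of their multipliers, and use the inclusions recalled in Section 2.

For the last assertion, take $\bar x=0$, $p=1$, $f_1(x)=\varepsilon\max(x_1/R,-1)$, $g_1=1$ and no constraints. The gradient has norm $\varepsilon/R$ throughout the open ball. □

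**Remark 4.1.** For $R=1$ and $a$ close to 1, the error is smaller than $\gamma+\sum_i\bar\varepsilon_i$ whenever $p\ge2$ or $\gamma>0$. For instance, take $f_1=|x-1|$, $f_2=|x+1|$, $g_i=1$, $S=\mathbb R$, $\bar x=0$ and $\varepsilon_1=\varepsilon_2$. The constant of [10] is $\gamma=2$, while our error is $a\varepsilon_1$.

The inclusion printed in [10] uses one multiplier $\rho$ for all inequality constraints. With the error given by its proof, separate multipliers are needed. Indeed, for $f_1=\max(x_1+2x_2,-3)$, $g_1=1$, $h_j=-x_j$ $(j=1,2)$ and $\bar x=0$, one has $\gamma=0$, but $\|(1,2)-\rho(1,1)\|\ge1/\sqrt2$ for every $\rho$.

**Remark 4.2.** The auxiliary points in (K2) cannot be replaced by $x_\tau$. On $S=\mathbb R^2$, let
$$
F_1=|x_2|+x_1,\qquad F_2=-\min(|x_2|^{3/2},|x_2|/2)-x_1.
$$
Since $F_1+F_2\ge0$, the origin is Pareto optimal. Off the axis $x_2=0$, convex combinations of subgradients of $F_1$ and $F_2$ are bounded away from zero. For small $\varepsilon$, (K1) therefore forces $x_2=0$ and $\lambda_2>0$. But $JF_2$ is empty on this axis.

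## 5. Necessity of Finite Dimension

The proof of Theorem 3.1 uses compactness. Börgens et al. [4, Proposition 3.3] obtain first-order sequential conditions in reflexive spaces under weak semicontinuity hypotheses. Their Example 3.6 shows failure in $\ell^1$ for a constraint with values in $\ell^2$. We show that one scalar constraint causes failure in every infinite-dimensional Banach space.

The underlying idea is the failure of Peano's existence theorem, due to Godunov [9]; see also Garay [7]. We need the following version with a global Lipschitz bound.

**Lemma 5.1.** *Let $Y$ be an infinite-dimensional real Banach space and $\kappa>0$. There is a Lipschitz map $M:Y\to Y$, with $\|M(w)\|\le\kappa$ for all $w$ and $M(w)=0$ for $\|w\|\ge\kappa$, such that $w'=w-M(w)$ has no bounded solution on $[0,\infty)$. If $Y$ is a Hilbert space, $M$ can be chosen $C^1$.*

*Proof.* Replacing $M$ by $cM(\cdot/c)$ with small $c>0$, it suffices to find such a map with bounded support.

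By Mazur's theorem [18], $Y$ contains a normalized basic sequence $(e_j)$. Let $E$ be its closed span. Extend the coordinate functionals $w\mapsto w_j$ to $Y$ without increasing their norms. On $E$, put $Q_jw=\sum_{i>j}w_ie_i$ for $j\ge0$. Let $K\ge1$ bound the norms of all these functionals and operators. Set
$$
\alpha_j=2^{-j^2},\qquad Dw=\sum_j\alpha_jw_je_j,\qquad v=\sum_j2^{-j}e_j.
$$
For $s\ge0$, put $c_0=0$ and $c_j=\exp(-s\alpha_j)$. The sequence $(c_j)$ is nondecreasing with limit 1, and $\exp(-sD)=\sum_{j\ge0}(c_{j+1}-c_j)Q_j$ on $E$. Hence
$$
\|\exp(sD)w\|\ge\|w\|/K\qquad(w\in E,\ s\ge0). \tag{5.1}
$$

Let $\vartheta:[0,\infty)\to[0,1]$ be smooth and nondecreasing, zero only at 0, and equal to 1 on $[1,\infty)$. Define
$$
u(w)=(1-\|w\|^2)_+^2,\qquad\chi(w)=\vartheta\big(d_E(w)^2+(\|w\|-2K)_+^2\big),
$$
$$
M(w)=(1-\chi(w))(w-Dw)+u(w)v.
$$
This map is Lipschitz with bounded support, and it is $C^1$ in the Hilbert case. The equation becomes
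$$
w'=\chi w+(1-\chi)Dw-uv.
$$
Suppose that it has a bounded solution.

In $Y/E$ the equation is $[w]'=\chi[w]$. If $w(0)\notin E$, then $d_E(w)$ grows exponentially. So $w(s)\in E$ for all $s$.

Suppose next that $\|w(s_0)\|\ge2K$. As long as $\|w\|>1$, we have $u=0$ and
$$
w(s)=\exp\Big(\int_{s_0}^s\chi\Big)\exp\Big(D\int_{s_0}^s(1-\chi)\Big)w(s_0).
$$
By (5.1), $\|w(s)\|\ge2$, so this formula holds for all $s\ge s_0$. Each nonzero coordinate then grows exponentially, which is impossible.

Thus $\|w\|<2K$, $\chi=0$ and $w_j'=\alpha_jw_j-2^{-j}u$. Boundedness gives
$$
0\le w_j(s)=2^{-j}\int_s^\infty\exp(-\alpha_j(\sigma-s))\,u(w(\sigma))\,d\sigma\le2K^2.
$$
Put $R_j=1/\alpha_j$ and $U_j=\int_0^{R_j}u(w(s))\,ds$. Since $w(0)\in E$,
$$
2^{-j}U_j\le3w_j(0)\to0.
$$
On the range of $Q_{j-1}$ the operator $D$ has norm at most $2K\alpha_j$. Gronwall's inequality therefore gives
$$
\sup_{[0,R_j]}\|Q_{j-1}w\|\le\exp(2K)\big(\|Q_{j-1}w(0)\|+2^{1-j}U_j\big)\to0.
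$$
Integrating the equations for the first $j-1$ coordinates gives
$$
\sum_{i<j}\int_0^{R_j}w_i\,ds\le(2K^2+U_j)\sum_{i<j}2^{i^2}\le(2K^2+U_j)\,2^{2-2j}R_j=o(R_j).
$$
Consequently $\int_0^{R_j}(u(w)+\|w\|)\,ds=o(R_j)$. This contradicts the inequality $u(w)+\|w\|\ge1/2$. □

**Theorem 5.1.** *Let $X$ be an infinite-dimensional real Banach space, let $\ell\in X^*$ have norm 1, and let $0<\theta<1$. There is $h:X\to[0,\infty)$, Lipschitz on bounded sets, such that $0$ minimizes $\ell$ subject to $h\le0$, while*
$$
\|\ell+\mu\zeta\|\ge\theta\quad\text{for all }x\in X,\ \zeta\in\partial h(x),\ \mu\in\mathbb R.
$$
*If $X$ is a Hilbert space, $h$ can be chosen $C^1$.*

*Proof.* Choose a unit vector $e$ and $\kappa>0$ with $-\ell(e)\ge\theta(1+\kappa)$. Write points of $X$ as $(t,z)=te+z$, with $z\in Y=\ker\ell$. Take $M$ from Lemma 5.1, with Lipschitz constant $L\ge1$.

For $t>0$, solve
$$
z'(s)=M(z(s)/s),\qquad z(t)=z
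$$
on $(0,\infty)$. Since $\|z'\|\le\kappa$, the limit $\pi(t,z)=z(0+)$ exists. For $t\le0$, put $\pi(t,z)=z$.

If $t>0$ and $\pi(t,z)=0$, then $\|z(s)\|\le\kappa s$. With $s=t\exp(-\sigma)$, the function $w(\sigma)=z(s)/s$ would be a bounded solution of $w'=w-M(w)$. Hence
$$
\pi^{-1}(0)=\{(t,0):t\le0\}. \tag{5.2}
$$

We claim that $h_0=\|\pi\|^{L+1}$ is Lipschitz on bounded sets. By uniqueness, a solution with $\|z(s_0)\|\ge\kappa s_0$ is constant on $(0,s_0]$. Fix $t>0$ and $z,\tilde z\in Y$ with
$$
\varrho=\|\pi(t,z)\|\ge\tilde\varrho=\|\pi(t,\tilde z)\|,
$$
and put $s_0=\min(t,\varrho/(4\kappa))$. Then $\|z(s_0)\|\ge3\kappa s_0$, so $z(s_0)=\pi(t,z)$. For the other solution, either $\tilde z(s_0)=\pi(t,\tilde z)$ or $\|\tilde z(s_0)\|<\varrho/4$. In both cases, Gronwall's inequality gives
$$
\varrho-\tilde\varrho\le2\|z(s_0)-\tilde z(s_0)\|\le2(t/s_0)^L\|z-\tilde z\|.
$$
Therefore
$$
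|h_0(t,z)-h_0(t,\tilde z)|\le2(L+1)\max(\varrho,4\kappa t)^L\|z-\tilde z\|.
$$
Since $\varrho\le\|z\|+\kappa t$, this is a uniform Lipschitz bound in $z$ on bounded sets. For $t\le0$ such a bound is immediate. Extend each solution to $s\le0$ by its limiting value. The extended solutions are $\kappa$-Lipschitz, and $h_0$ is constant along them. This gives the Lipschitz bound in $t$ and proves the claim.

Put $h=h_0^2$. By (5.2), $0$ minimizes $\ell$ subject to $h\le0$. At zeros of $h$ we have $\partial h=\{0\}$, and the required inequality holds.

Define $W(t,z)=e+M(z/t)$ for $t>0$, and $W=e$ for $t\le0$. This field is locally Lipschitz on $X\setminus\{0\}$, and $h$ is constant along its integral curves in $\{h>0\}$. Let $h(x)>0$ and $d=W(x)$. At points $x'$ near $x$, the Dini derivatives of $h$ in the directions $\pm d$ are $O(\|W(x')-d\|)$. Integration along segments shows that Clarke's directional derivatives $h^\circ(x;\pm d)$ vanish. Thus $\langle\zeta,d\rangle=0$ for every $\zeta\in\partial h(x)$, and
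$$
\|\ell+\mu\zeta\|\ge\frac{|\ell(d)|}{\|d\|}\ge\frac{|\ell(e)|}{1+\kappa}\ge\theta.
$$

In the Hilbert case, $W$ and its flow are $C^1$ away from the origin. Hence $\pi$ and $h_0$ are $C^1$ on $\{h>0\}$. The gradient $\nabla h=2h_0\nabla h_0$ tends to zero at the zeros of $h$, where $h$ has derivative zero. So $h$ is $C^1$. □

**Corollary 5.1.** *Let $X$ be a real Banach space, and fix $R>0$ and $a>1/R$. The existence assertion of Corollary 4.1, with $B$ replaced by the dual unit ball $B^*$, holds for all locally Lipschitz problems (FP) on $X$ if and only if $\dim X<\infty$.*

*Proof.* In finite dimension, identify $X$ with $\mathbb R^n$. Take $A=aB^*$, and let $\Omega$ be the open $X$-ball of radius $R$ about $\bar x$. Since $H(x)\ge a\|x\|_X-O(1/b)$ uniformly in $x$, we have $\Theta(\bar x)>1$ for large $b$. Theorem 4.1 applies.

In infinite dimension, take $f_1=\max(\ell,-2R)$, $g_1=1$, $C=X$ and the constraint of Theorem 5.1. The origin is an ε-Pareto solution for every $\varepsilon>0$. Yet the residual is at least $\theta$ throughout the ball of radius $R$. □

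## Concluding Remarks

Suppose that the data are $C^2$, $C=\mathbb R^n$ and $A=aB$. For the Lagrangian
$$
\mathcal L=\sum_i\lambda_i(f_i-\bar v_ig_i)+\sum_j\mu_jh_j+\sum_rs_rq_r,
$$
conditions (K1) and (K2) reduce to
$$
\|\nabla\mathcal L(x_\tau)\|<a\tau,\qquad\langle\nabla^2\mathcal L(x_\tau)d,d\rangle>-b\tau\|d\|^2\quad(0\ne d\in T).
$$
No auxiliary points remain, and only functions with nonzero multipliers restrict $T$.

An exact local weak Pareto solution is a weak ε-Pareto solution for every $\varepsilon>0$, once $C$ is intersected with a small ball. Letting $R$, $\delta$, $a\varepsilon$ and $b\varepsilon$ tend to zero subject to (1.1), Theorem 3.1 yields the approximate KKT condition of [8, 20], with sign and complementarity conditions. For $C^2$ scalar problems it yields the second-order sequential condition of [1]. For fixed $\varepsilon>0$, Theorem 4.1 shows that the admissible range of $(\Omega,A,b)$ cannot be enlarged within the class of locally Lipschitz programs.
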